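\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\la}{\lambda}
\newcommand{\vf}{\varphi}
\newcommand{\vp}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Long Run Optimization with Independent Semi-Markov Regimes]{Long Run Risk Sensitive Portfolio Optimization in a Jump Diffusion Model with Independent Semi-Markov Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
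Das, Goswami and Rana solved the finite horizon risk sensitive portfolio problem in a jump diffusion market modulated by several independent age-dependent semi-Markov processes, and left the infinite horizon problem open. We solve it for market coefficients that are constant or periodic in time, and for transition rates that are continuous and are positive at positive ages. With no condition on the tails of the holding times, we obtain the optimal growth rate, an optimal portfolio, and a large deviation principle for the joint occupation times of the regimes. The ergodic Hamilton-Jacobi-Bellman (HJB) equation has, for every interest rate function, a positive classical solution that is unique up to a factor if and only if the moment generating function of every holding time has an open domain. In that case the finite horizon value has an expansion with exponentially small error. In general, either this expansion holds or the growth rate is determined by a smaller market in which some components are frozen. In the frozen case we solve the HJB equation at the optimal rate under an additional condition, which holds for eventually decreasing transition densities.
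\end{abstract}

\maketitle

{\bf AMSC:} 91G10, 93E20, 60K15, 60F10

\section{Introduction}

The risk sensitive criterion rewards the growth of a portfolio and penalizes its fluctuations. Its long run version was developed for factor models by Bielecki and Pliska \cite{BP} and by Fleming and Sheu \cite{FS}. There the optimal growth rate is an eigenvalue of an ergodic Hamilton-Jacobi-Bellman (HJB) equation. Regime switching models replace the diffusion factor by a finite state process. A semi-Markov process is the natural choice when the chance of leaving a regime depends on how long it has lasted.

Ghosh, Goswami and Kumar \cite{GGK} studied both finite and infinite horizons for a diffusion market driven by a single semi-Markov process. Das, Goswami and Rana \cite{DGR} allowed jumps in prices and several independent age-dependent regime processes. Their main theorem gives a unique classical solution, of product form, to the finite horizon HJB equation. In their conclusion they pose the infinite horizon problem and point to the need for a suitable large deviation principle.

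For one semi-Markov process much is known. Mariani and Zambotti \cite{MZ} proved a large deviation principle on a finite state space with arbitrary holding times, and Jia, Jiang and Wu \cite{JJW} treated countable state spaces. The risk sensitive average criterion for a controlled semi-Markov process is studied in \cite{CCC,BS}. It is also classical, from pinning models \cite{Gi}, that an exponential functional of a renewal process can be dominated by very long holding times. These works rely on the renewal of the process at each transition. With several independent components, a transition resets only one of the ages, and the joint regime is in general not semi-Markov. Nor do the occupation times of the separate components determine the joint ones, on which the investor's return depends. General eigenvalue theories \cite{KM,FGM} require a Lyapunov or compactness condition. Deciding when such a condition holds is the main difficulty here.

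In this paper we extend the theorem of \cite{DGR} to the infinite horizon, for any number of independent components. We assume that the market coefficients are constant or periodic in time, and that the transition rates are continuous and are positive at positive ages. The results are as follows.
\begin{itemize}
\item The ergodic HJB equation is uniquely solvable, up to a factor, for every interest rate function if and only if every holding time has a moment generating function with open domain. The finite horizon value then has an expansion with exponentially small error (Theorem \ref{main}).
\item For arbitrary tails the growth rate exists and dominates a threshold obtained by freezing one component. Above the threshold, uniqueness and the expansion hold. At the threshold, the rate is given by a smaller market. In that case we settle existence and uniqueness under a further condition (A4) on the densities (Theorem \ref{general}).
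\item For arbitrary tails the portfolio found in \cite{DGR} is optimal in the long run, and the joint occupation times satisfy a large deviation principle (Theorems \ref{verif} and \ref{ldp}).
\end{itemize}

The proof is an induction on the number of components. We construct a weighted space in which the paths on which every component moves contribute a compact operator. The remaining paths are controlled by smaller markets, and a renewal inequality shows that the resulting threshold is sharp. The reduction to a linear equation and the form of the optimal portfolio are taken from \cite{DGR}. The threshold is modelled on the HVZ theorem for many-body Schr\"odinger operators \cite{RS}. We also use the standard Krein--Rutman argument, the recurrence arguments for nonnegative kernels found in \cite{Nu}, and the subadditive method of \cite[Chapter 6]{DZ}.

Section 2 describes the market and the control problem. Section 3 states and proves the results. Section 4 works out examples, and Section 5 records what remains open. Two lemmata are proved in the Appendix.

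\section{Model Description}

\subsection{Model parameters}
Let $\XX=\{1,\dots,k\}$ with $k\ge2$. The regime $X=(X^1,\dots,X^d)$ has $d\ge1$ independent components with values in $\XX$. The age $Y^l_t$ is the time elapsed since the last transition of $X^l$. At age $y$, component $l$ moves from $i$ to $j\ne i$ at rate $\la^l_{ij}(y)$.
\begin{itemize}
\item[\textbf{(A1)}] Each $\la^l_{ij}$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and
$\Lambda^l_i(y):=\int_0^y\sum_{j\ne i}\la^l_{ij}(s)\,ds\to\infty$ as $y\to\infty$.
\end{itemize}
The last condition only says that holding times are finite. The process $Z=(X,Y)$ is Markov on $E:=\XX^d\times[0,\infty)^d$. It does not explode, because the ages, and hence the rates, are bounded on bounded time intervals.

We write $z=(x,y)$, and $P_z,\EE_z$ for the law and expectation given $Z_0=z$. Put $E_R:=\{z\in E:\max_l y^l<R\}$. The word ``locally'' means on each $E_R$. The measure $dz$ is the product of counting measure and Lebesgue measure, and ``a.e.'' refers to it.

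There are $n$ stocks. The interest rate $r(t,x)\ge0$, the row vector of excess returns $b(t,x)$ and the $n\times m_1$ volatility matrix $\sigma(t,x)$ are defined on $\RR\times\XX^d$. A star denotes transposition.
\begin{itemize}
\item[\textbf{(A2)}] The functions $r,b,\sigma$ are continuous and $1$-periodic in $t$, and $\sigma\sigma^*$ is positive definite.
\end{itemize}
Any other period reduces to $1$ by a change of time unit. Coefficients given on a bounded interval, as in \cite{DGR}, extend periodically by reflection.

\subsection{Portfolio value process}
Let $W$ be an $m_1$-dimensional Brownian motion. For $j=1,\dots,m_2$ let $N_j$ be a Poisson random measure on $(0,\infty)\times\RR$ with intensity $dt\,\nu_j(d\zeta)$. The objects $W,N_1,\dots,N_{m_2},X$ are independent, and $\{\mathscr F_t\}$ is their augmented filtration. An atom $(t,\zeta)$ of $N_j$ produces the relative price jumps $\eta_j(\zeta)$, where $\eta_j:\RR\to(-1,\infty)^n$ is measurable. If $u_t\in\RR^n$ lists the fractions of wealth held in the stocks, the wealth satisfies $V^u_0=v>0$ and
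\begin{equation}\label{wealth}
\frac{dV^u_t}{V^u_{t-}}=\big(r(t,X_t)+b(t,X_t)u_t\big)dt+u_t^*\sigma(t,X_t)\,dW_t+\sum_j\int_\RR u_t^*\eta_j(\zeta)\,N_j(dt,d\zeta).
\end{equation}
\begin{itemize}
\item[\textbf{(A3)}] The measures $\nu_j$ are finite. Portfolios take values in
$$\mathbb A_1:=\{u\in\mathbb A: 1+u^*\eta_j(\zeta)\ge\delta\text{ for all }j,\zeta\},$$
where $0<\delta\le1$ and $\mathbb A\subset\RR^n$ is a closed convex set containing $0$.
\end{itemize}
A strategy is \emph{admissible} if it is predictable, $\mathbb A_1$-valued and bounded on $[0,T]\times\Omega$ for each $T$. Then \eqref{wealth} has a unique solution, which is a positive stochastic exponential. Assumptions (A1)--(A3) are in force throughout.

\subsection{Properties of holding time distributions}
Put $\bar F^l_i:=e^{-\Lambda^l_i}$, $f^l_{ij}:=\la^l_{ij}\bar F^l_i$ and $f^l_i:=\sum_{j\ne i}f^l_{ij}$. Started from $(i,y)$, component $l$ makes its first transition at time $s$, to the state $j$, with density
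\begin{equation}\label{first}
f^l_{ij}(y+s)/\bar F^l_i(y).
\end{equation}
It then restarts from $(j,0)$. Define
$$M^l_i(\alpha):=\int_0^\infty e^{\alpha s}f^l_i(s)\,ds,\qquad \xi^l_i:=\sup\{\alpha:M^l_i(\alpha)<\infty\}\in[0,\infty].$$

\begin{Definition}
The pair $(l,i)$ is \emph{regular} if $\{\alpha\in\RR:M^l_i(\alpha)<\infty\}$ is open, that is, if $\xi^l_i=\infty$ or $M^l_i(\xi^l_i)=\infty$.
\end{Definition}

Exponential and gamma laws are regular. Pareto, lognormal and inverse Gaussian laws are not. The next condition is assumed only where it is named.
\begin{itemize}
\item[\textbf{(A4)}] There is $C$ such that $f^l_{ij}(s)\le C\int_{s-1}^{s+1}f^l_{ij}(s')\,ds'$ for all $s\ge1$, all $l$ and all $i\ne j$.
\end{itemize}
It holds whenever every $f^l_{ij}$ is eventually nonincreasing. The following lemma is proved in the Appendix.

\begin{Lemma}\label{regime}
\begin{itemize}
\item[(i)] Let $R,R'>0$ and $t\ge R+1$. There is $c>0$ such that $P_z(Z_t\in dz')\ge c\,1_{E_R}(z')\,dz'$ for all $z\in E_{R'}$.
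\item[(ii)] There is $c>0$ such that $P_z(X^l_1=i,\,Y^l_1\in dy')\ge c\,\bar F^l_i(y')\,dy'$ on $[0,\frac12]$, for all $z\in E_1$ and all $(l,i)$.
\item[(iii)] If $G$ is a bounded measurable functional of the path of $X$, then $z\mapsto\EE_zG(X)$ is continuous.
\item[(iv)] Assume (A4). For each integer $R\ge1$ there is $C$ such that
$$\EE_zG(X_{1+\cdot})\le C\,\EE_{z'}G(X_{R+3+\cdot})$$
for all $z,z'\in E_R$ and all measurable functionals $G\ge0$.
\end{itemize}
\end{Lemma}

\subsection{Optimal control problem}
Fix a risk aversion parameter $\theta>0$. The finite horizon and long run criteria, both to be maximized, are
$$J^{u,T}_\theta(z,v):=-\frac2\theta\ln\EE_z\big[(V^u_T)^{-\theta/2}\big],\qquad J^u_\theta(z,v):=\liminf_{T\to\infty}\frac1TJ^{u,T}_\theta(z,v).$$
As in \cite{DGR}, let $h_\theta(t,x):=\min_{u\in\mathbb A_1}g_\theta(t,x,u)$, where
\begin{align*}
g_\theta(t,x,u):={}&-\frac\theta2\big(r(t,x)+b(t,x)u\big)+\frac\theta4\Big(\frac\theta2+1\Big)|\sigma(t,x)^*u|^2\\
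&+\sum_j\int_\RR\big((1+u^*\eta_j(\zeta))^{-\theta/2}-1\big)\,\nu_j(d\zeta).
\end{align*}
The last integrand lies in $[-1,\delta^{-\theta/2}]$ and is convex in $u$. Thus $g_\theta$ is jointly continuous and strictly convex in $u$, and it tends to infinity with $|u|$, uniformly in $(t,x)$. It follows that the minimizer $u^\star(t,x)$ is unique, and that $u^\star$ and $h_\theta$ are continuous and $1$-periodic in $t$.

\section{Hamilton-Jacobi-Bellman Equation}

Write $h=h_\theta$, and let $\|h\|$ be its supremum norm. Let $z^{l,j}$ be the point obtained from $z$ by replacing $(x^l,y^l)$ with $(j,0)$. Let $D_{t,y}\psi(t,x,y)$ be the derivative of $s\mapsto\psi(t+s,x,y+s\mathbf 1)$ at $s=0$, where $\mathbf 1=(1,\dots,1)$. The derivative is one-sided if an age vanishes. Put
$$\cL\psi(t,z):=D_{t,y}\psi(t,z)+\sum_l\sum_{j\ne x^l}\la^l_{x^lj}(y^l)\big[\psi(t,z^{l,j})-\psi(t,z)\big]+h(t,x)\psi(t,z).$$
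A solution is called \emph{classical} if $\psi$ and $D_{t,y}\psi$ are continuous. For functions $v^{-\theta/2}\psi(t,z)$ with $\psi>0$, the HJB equation of the control problem reduces to $\cL\psi=0$; see \cite[(3.2)]{DGR}. Define
$$Q_{t,T}\vf(z):=\EE\Big[e^{\int_t^Th(s,X_s)ds}\vf(Z_T)\,\Big|\,Z_t=z\Big],\qquad Q:=Q_{0,1},\qquad \psi_T:=Q_{0,T}1.$$
By periodicity, $Q_{0,m}=Q^m$ for integers $m\ge1$. We abbreviate $\int_0^Th(s,X_s)\,ds$ to $\int_0^Th$.

The next lemma is the finite horizon theorem of \cite{DGR}, for continuous rates and without a growth restriction. It is proved in the Appendix.

\begin{Lemma}\label{finite}
For $\vf\in C(E)$, the function $\psi(t,z)=Q_{t,T}\vf(z)$ is the only continuous function on $(-\infty,T]\times E$ that equals $\vf$ at $t=T$ and is a classical solution of $\cL\psi=0$ for $t<T$. In particular, $Q$ maps $C(E)$ into itself.
\end{Lemma}

The substitution $\psi=e^{-\gamma t}\Phi$ gives the \emph{ergodic HJB equation}
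\begin{equation}\label{erg}
\cL\Phi=\gamma\Phi,\qquad \Phi>0,\qquad \Phi(t+1,z)=\Phi(t,z)\qquad\text{on }\RR\times E.
\end{equation}
A solution of \eqref{erg} always means a classical one. No condition is imposed at large ages, and uniqueness is understood up to a constant factor.

\begin{Theorem}\label{main}
Assume (A1)--(A3), and fix all the data except $r$. The following are equivalent.
\begin{itemize}
\item[(a)] Every pair $(l,i)$ is regular.
\item[(b)] For every interest rate $r$ as in (A2), there is a number $\gamma$ for which \eqref{erg} has a unique solution $\Phi$.
\end{itemize}
In that case, for each $r$ there is only one such $\gamma$, and for some $\vp>0$,
\begin{equation}\label{expansion}
e^{-\gamma T}\psi_T(z)=c(T)\,\Phi(0,z)+O(e^{-\vp T})\qquad(T\to\infty),
\end{equation}
locally uniformly in $z$. Here $c$ is $1$-periodic and lies between two positive constants. If the coefficients do not depend on time, then neither do $\Phi$ and $c$.
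\end{Theorem}

We deduce this from a result for arbitrary holding times. A \emph{freezing} is a set $\cS$ of pairs $(l,i)$ with distinct first entries. The \emph{frozen system} is obtained by deleting these components and substituting $x^l=i$ in $h$ for each $(l,i)\in\cS$. Its quantities carry the index $\cS$, or the index $l,i$ if $\cS=\{(l,i)\}$. Put $\xi(\cS):=\sum_{(l,i)\in\cS}\xi^l_i$. If no component remains, then $E=E_R$ is a single point and $Q$ is multiplication by $\exp\int_0^1h$.

\begin{Theorem}\label{general}
Assume (A1), and let $h(t,x)$ be any function that is continuous and $1$-periodic in $t$.
\begin{itemize}
\item[(i)] The limit $\rho=\lim_{T\to\infty}T^{-1}\ln\psi_T(z)$ exists locally uniformly and does not depend on $z$.
\item[(ii)] Equation \eqref{erg} has no solution for $\gamma<\rho$. It has two non-proportional solutions for every $\gamma>\rho$.
\item[(iii)] For every pair, $\rho\ge\rho_{l,i}-\xi^l_i$. The inequality is strict if the pair is regular.
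\item[(iv)] Suppose that the system has a \emph{gap}, meaning that
\begin{equation}\label{gap}
\rho>\rho_{l,i}-\xi^l_i\qquad\text{for all }(l,i).
\end{equation}
Then \eqref{erg} has a unique solution for $\gamma=\rho$, and \eqref{expansion} holds with the properties stated there. If there is no gap, then $\rho=\rho_\cS-\xi(\cS)$ for a nonempty freezing $\cS$ that contains no regular pair and whose frozen system has a gap.
\item[(v)] Under (A4), equation \eqref{erg} always has a solution for $\gamma=\rho$. It is unique if and only if
$$U(z):=\sum_{m\ge0}e^{-\rho m}Q^m1_{E_2}(z)$$
is infinite for one, or equivalently for every, $z$.
\end{itemize}
\end{Theorem}

For a system without components, \eqref{gap} holds vacuously.

We begin with two observations. First, by Lemma \ref{finite}, the map $\Phi\mapsto\vf=\Phi(0,\cdot)$ is a bijection from the solutions of \eqref{erg} onto those of
\begin{equation}\label{eig}
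Q\vf=e^\gamma\vf,\qquad \vf\in C(E),\quad\vf>0.
\end{equation}
Its inverse is $\Phi(t,\cdot)=e^{-\gamma(m-t)}Q_{t,m}\vf$, for any integer $m>t$. Second, let $\chi\ge0$ be a Borel function that is not a.e.\ zero, and let $R>0$. Lemma \ref{regime}(i) gives
\begin{equation}\label{irred}
Q^N\chi\ge c\,1_{E_R}\qquad\text{for some integer }N\text{ and some }c>0.
\end{equation}
In particular, a continuous nonnegative eigenfunction of $Q$ is positive everywhere.

\subsection{A renewal inequality}
Let
$$p_m:=\inf_{z\in E_1}Q^m1_{E_1}(z).$$
Then $p_{m+m'}\ge p_mp_{m'}$ and $p_m\le e^{m\|h\|}$. Also $p_1>0$, by Lemma \ref{regime}(ii) and independence. Using Fekete's lemma we \emph{define}
$$\rho:=\lim_m\frac1m\ln p_m=\sup_m\frac1m\ln p_m .$$
We shall prove that this is the limit in Theorem \ref{general}(i).

\begin{Proposition}\label{lower}
For every pair, $\rho\ge\rho_{l,i}-\xi^l_i$. The inequality is strict if the pair is regular and $\inf_me^{-m\rho_{l,i}}p^{l,i}_m>0$.
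\end{Proposition}

\begin{proof}
We may assume that $\xi:=\xi^l_i$ is finite. For $m\ge3$ let $B_m$ be the event that component $l$ has a transition in $(0,1]$, is at $i$ throughout $[1,m-1]$, and has a transition in $(m-1,m]$. By Lemma \ref{regime}(ii), for $z\in E_1$,
$$P_z(B_m)\ge\beta_m:=c\int_0^{1/2}\big[\bar F^l_i(y+m-2)-\bar F^l_i(y+m-1)\big]dy.$$
For each $y\le\frac12$, the intervals $(y+m-2,y+m-1]$ with $m\ge3$ cover $(\frac32,\infty)$, and the $m$-th one lies to the left of $m$. Hence
\begin{equation}\label{beta}
\sum_{m\ge3}e^{\alpha m}\beta_m\ge\frac c2\int_{3/2}^\infty e^{\alpha s}f^l_i(s)\,ds\qquad(\alpha\ge0).
\end{equation}
On $B_m$ we have $Y^l_m<1$, and freezing $X^l$ at $i$ changes $\int_0^mh$ by at most $4\|h\|$. By independence,
$$\EE_z\big[e^{\int_0^mh};\,B_m,\ Z_m\in E_1\big]\ge\kappa_m:=e^{-4\|h\|}\beta_m\,p^{l,i}_m\qquad(z\in E_1).$$

Concatenate such events with lengths $m_1,\dots,m_\ell\ge3$ that sum to $N$. On the resulting event, the unit intervals in $(0,N]$ without a transition of component $l$ form maximal runs of lengths $m_1-2,\dots,m_\ell-2$, in this order. Different sequences therefore give disjoint events. The Markov property yields
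$$p_N\ge\sum_{\ell\ge1}\ \sum_{m_1+\dots+m_\ell=N}\kappa_{m_1}\cdots\kappa_{m_\ell}.$$
Put $\hat\kappa(\gamma):=\sum_{m\ge3}e^{-\gamma m}\kappa_m$. If $\hat\kappa(\gamma)\ge1$, then $\sum_Ne^{-\gamma N}p_N=\infty$. Since $p_N\le e^{\rho N}$, this forces $\gamma\le\rho$.

Let $\gamma<\rho_{l,i}-\xi$ and choose $\alpha\in(\xi,\rho_{l,i}-\gamma)$. Then $e^{-\gamma m}p^{l,i}_m\ge e^{\alpha m}$ for large $m$, so $\hat\kappa(\gamma)=\infty$ by \eqref{beta}. This proves the first claim. Under the additional hypotheses, \eqref{beta} with $\alpha=\xi$ gives $\hat\kappa(\rho_{l,i}-\xi)=\infty$. By monotone convergence, $\hat\kappa(\gamma)\ge1$ for some $\gamma>\rho_{l,i}-\xi$, which proves the second.
\end{proof}

Applying the proposition repeatedly to frozen systems, we get
\begin{equation}\label{mono}
\rho\ge\rho_{\cS}-\xi(\cS)\ge\rho_{\cS'}-\xi(\cS')\qquad\text{for freezings }\cS\subset\cS'.
\end{equation}

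\subsection{The eigenvalue problem in a weighted space}
Choose exponents $\alpha=(\alpha^l_i)$ with $\alpha^l_i\ge0$ and $M^l_i(\alpha^l_i)<\infty$. They can be taken arbitrarily close to $\xi^l_i$ in $[0,\infty]$. Put $\alpha(\cS):=\sum_{(l,i)\in\cS}\alpha^l_i$ and
$$w^l(i,y):=\frac{e^{-\alpha^l_iy}}{\bar F^l_i(y)},\qquad w(z):=\prod_lw^l(x^l,y^l).$$
Let $\BB$ be the Banach lattice of complex Borel functions on $E$ with $\|\vf\|:=\sup|\vf|/w<\infty$. Markov's inequality gives $w^l(i,y)\ge1/M^l_i(\alpha^l_i)$, so $1\in\BB$. Frozen systems are given the same exponents for their remaining components.

Write $Q^m=K_m+\Theta_m$, where
$$K_m\vf(z):=\EE_z\big[e^{\int_0^mh}\vf(Z_m);\ \text{every component has a transition in }(0,m]\big].$$

\begin{Lemma}\label{split}
The operator $Q$ is bounded on $\BB$. Each $K_m$ is compact, and $K_m\vf/w\in C_0(E)$ for $\vf\in\BB$. If $e^\omega$ denotes the spectral radius of $Q$, then
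\begin{equation}\label{rem}
\limsup_m\frac1m\ln\|\Theta_m\|\le\max_{l,i}(\omega_{l,i}-\alpha^l_i).
\end{equation}
\end{Lemma}

\begin{proof}
Condition on the times $s^l$ and the destinations $j^l$ of the first transitions of all components. By \eqref{first},
$$\frac{K_m\vf(z)}{w(z)}=\sum_{j:\ j^l\ne x^l\ \forall l}\ \int_{(0,m]^d}\prod_l\Big(e^{\alpha^l_{x^l}y^l}f^l_{x^lj^l}(y^l+s^l)\Big)\,G_\vf(x,j,s)\,ds,$$
where $G_\vf$ is the conditional expectation of $e^{\int_0^mh}\vf(Z_m)$. All the ages have been reset by time $m$. Hence $G_\vf$ does not depend on $y$, and $|G_\vf|\le e^{m\|h\|}\|\vf\|\sup_{E_m}w$.

The map $y\mapsto e^{\alpha^l_iy}f^l_{ij}(y+\cdot)$ is continuous into $L^1(0,m)$. Its norm is at most $\int_y^\infty e^{\alpha^l_is}f^l_i(s)\,ds$, which is bounded and tends to $0$ as $y\to\infty$. Thus the functions $K_m\vf/w$ with $\|\vf\|\le1$ are uniformly bounded, are equicontinuous, and vanish uniformly at infinity. The Arzel\`a--Ascoli theorem shows that $K_m$ is compact.

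If component $l$ starts from $(i,y)$, its probability of making no transition in $(0,m]$, multiplied by its final weight, is
$$\frac{\bar F^l_i(y+m)}{\bar F^l_i(y)}\,w^l(i,y+m)=e^{-\alpha^l_im}w^l(i,y).$$
On that event the other components evolve as the frozen system. Since $\Theta_m$ is positive, a union bound over $l$ gives
$$\|\Theta_m\|=\sup_E\frac{\Theta_mw}{w}\le\sum_l\max_i\,e^{-\alpha^l_im}\|Q_{l,i}^m\|.$$
Taking $m=1$ shows, by induction on $d$, that $Q$ is bounded. The spectral radius formula then gives \eqref{rem}.
\end{proof}

We use two standard facts. First, if a bounded operator $A$ satisfies $\limsup_m\|A^m-K_m\|^{1/m}<s$ with $K_m$ compact, then its spectrum in $\{|\zeta|\ge s\}$ consists of finitely many poles of the resolvent, each of them an eigenvalue \cite[IV.1.20]{EN}. Second, the spectral radius of a positive operator on a Banach lattice belongs to its spectrum \cite[V.4.1]{Sch}.

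\begin{Proposition}\label{spectral}
Suppose that $\omega>\max_{l,i}(\omega_{l,i}-\alpha^l_i)$. Then $\omega=\rho$ and $\inf_me^{-\rho m}p_m>0$. Moreover, there are a solution $\vf\in\BB$ of \eqref{eig} with $\gamma=\rho$, a positive linear functional $\pi$ on $\BB$ with $\pi(1_{E_1})>0$, and $C,\vp>0$, such that
\begin{equation}\label{conv}
\|e^{-\rho m}Q^m\chi-\pi(\chi)\vf\|\le Ce^{-\vp m}\|\chi\|\qquad(\chi\in\BB,\ m\ge0).
\end{equation}
\end{Proposition}

\begin{proof}
Subtracting a constant from $h$, assume that $\omega=0$. Then $\|\Theta_m\|\to0$ geometrically. By the two facts above, $1$ is a pole of the resolvent, say of order $\ell$. The operator
$$\Pi:=\lim_{\zeta\downarrow1}(\zeta-1)^\ell(\zeta-Q)^{-1}$$
is positive and nonzero, and $Q\Pi=\Pi Q=\Pi$. It equals $(Q-1)^{\ell-1}$ times the spectral projection at $1$, so $\Pi^2=0$ if $\ell\ge2$.

We first claim that $\Pi\chi\ne0$ if $\chi\in\BB$ is nonnegative and not a.e.\ zero. By positivity, $0\ne\Pi w=\lim_m\Pi K_mw$. Hence $\Pi K_mw\ne0$ for some $m$. Since $K_mw/w\in C_0(E)$, the function $K_mw$ is the norm limit of the bounded functions $1_{E_R}K_mw$ as $R\to\infty$. Therefore $\Pi1_{E_R}\ne0$ for some $R$. Now \eqref{irred} gives $\Pi\chi=\Pi Q^N\chi\ge c\,\Pi1_{E_R}$, which proves the claim.

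Next let $Q\chi=\zeta\chi$ with $|\zeta|=1$ and $0\ne\chi\in\BB$. Then $\chi=\lim_m\zeta^{-m}K_m\chi$ in norm, so $\chi$ is continuous. The function $Q|\chi|-|\chi|$ is continuous, nonnegative and annihilated by $\Pi$. By the claim it vanishes. Thus $|\chi|>0$ and $|Q^N\chi|=Q^N|\chi|$ for all $N$. By the equality case of the triangle inequality and Lemma \ref{regime}(i), the argument of $\chi$ is constant a.e.\ on $E_{N-1}$. By continuity it is constant on $E$. So $\chi$ is a constant multiple of a positive function, and $\zeta=1$.

In particular, $\vf:=\Pi w$ is a continuous positive fixed point. For any other fixed point $\chi$, some difference $\chi-c\vf$ has a zero, and hence vanishes identically. Also $\Pi^2w=\Pi\vf\ne0$, so $\ell=1$. Consequently $\Pi\chi=\pi(\chi)\vf$ is the spectral projection at $1$, and the rest of the spectrum lies in a disc of radius less than $1$. Hence $Q^m\to\Pi$ geometrically in norm.

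The claim gives $\pi(1_{E_1})>0$. On $E_1$, both $w$ and $\vf$ lie between positive constants, so $p_m$ tends to a finite positive limit. Therefore $\rho=0$, and all the assertions follow.
\end{proof}

\begin{Proposition}\label{radius}
For every choice of exponents,
\begin{equation}\label{omega}
\rho\le\omega\le\max_{\cS}\big(\rho_\cS-\alpha(\cS)\big),
\end{equation}
where $\cS$ ranges over all freezings, including the empty one. Hence $\inf_\alpha\omega=\rho$. If the system has a gap, then the hypothesis of Proposition \ref{spectral} holds for some $\alpha$.
\end{Proposition}

\begin{proof}
The left inequality follows from $p_m\le C\|Q^m\|$. We prove the right one by induction on $d$. For $d=0$ we have $\omega=\rho$. For $d\ge1$, either $\omega\le\omega_{l,i}-\alpha^l_i$ for some pair and the induction hypothesis applies, or Proposition \ref{spectral} gives $\omega=\rho$. Letting $\alpha$ tend to $\xi$ and using \eqref{mono}, we get $\inf_\alpha\omega=\rho$.

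If there is a gap, then \eqref{mono} gives $\rho_\cS-\xi(\cS)<\rho$ for all nonempty $\cS$. Choose $\alpha$ so close to $\xi$ that $\rho_\cS-\alpha(\cS)<\rho$ for these finitely many $\cS$. Applying \eqref{omega} to the system frozen at $(l,i)$, we obtain
$$\omega_{l,i}-\alpha^l_i\le\max_{\cS\ni(l,i)}\big(\rho_\cS-\alpha(\cS)\big)<\rho\le\omega,$$
as required.
\end{proof}

\subsection{Positive solutions of the ergodic equation}

\begin{Lemma}\label{transient}
If $\sum_me^{-\gamma m}Q^m1_{E_2}$ converges locally uniformly, then \eqref{eig} has two non-proportional solutions.
\end{Lemma}

\begin{proof}
Fix $\bar x\in\XX^d$, put $\bar h:=\int_0^1h(t,\bar x)\,dt$, and define the continuous function
$$\vf_0(z):=1_{\{x=\bar x\}}\,\frac{e^{(\gamma-\bar h)\min_ly^l}\,\big(1-\max_ly^l+\min_ly^l\big)^+}{\prod_l\bar F^l_{x^l}(y^l)}.$$
Let $\tilde Q$ be the part of $Q$ that comes from paths with no transition in $(0,1]$. On these paths every age increases by $1$, and direct substitution gives $\tilde Q\vf_0=e^\gamma\vf_0$. On any other path $\min_lY^l_1<1$, so $\vf_0(Z_1)=0$ unless $Z_1\in E_2$. Hence the continuous function $\chi:=Q\vf_0-e^\gamma\vf_0$ satisfies $0\le\chi\le C\,Q1_{E_2}$. It follows that
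$$\vf:=\vf_0+\sum_{m\ge0}e^{-\gamma(m+1)}Q^m\chi$$
is continuous and satisfies $Q\vf=e^\gamma\vf$. It is positive by \eqref{irred}.

We have $0\le e^{-\gamma N}\tilde Q^N(\vf-\vf_0)\le e^{-\gamma N}Q^N(\vf-\vf_0)$, and the right side is a tail of the above series. Thus $e^{-\gamma N}\tilde Q^N\vf\to\vf_0$ pointwise. Different choices of $\bar x$ therefore give linearly independent solutions.
\end{proof}

\begin{Lemma}\label{recurrent}
Suppose that $U(z)=\infty$ for some $z$. Then every finite Borel function $\vf\ge0$ with $Q\vf\le e^\rho\vf$ satisfies $Q\vf=e^\rho\vf$ a.e. Moreover, any two solutions of \eqref{eig} with $\gamma=\rho$ are proportional.
\end{Lemma}

\begin{proof}
Assume that $\rho=0$ and put $\chi:=\vf-Q\vf$. Then $\sum_mQ^m\chi\le\vf<\infty$. If $\chi$ were not a.e.\ zero, \eqref{irred} would make $U$ finite everywhere. This proves the first assertion.

Scale two solutions $\vf,\vf'$ so that they agree at one point. Their minimum $\vf''$ is continuous and satisfies $Q\vf''\le\vf''$. By the first assertion and continuity, $Q\vf''=\vf''$. So $\vf-\vf''$ and $\vf'-\vf''$ are continuous nonnegative fixed points with a zero. Both vanish, by \eqref{irred}.
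\end{proof}

\begin{Proposition}\label{critical}
Assume (A4). Either the series $U$ converges locally uniformly, or $U\equiv\infty$ and \eqref{eig} has a solution for $\gamma=\rho$.
\end{Proposition}

\begin{proof}
Assume that $\rho=0$. Let $\cH$ be the class of functions $z\mapsto\EE_zG(X)$, where $G$ is a $[0,\infty]$-valued measurable functional of the path of $X$. This class is closed under $Q$ and under countable sums. Lemma \ref{regime}(iv) gives, for integers $R\ge1$, the Harnack inequality
\begin{equation}\label{harnack}
Q\vf(z)\le C_R\,Q^{R+3}\vf(z')\qquad(\vf\in\cH,\ z,z'\in E_R).
\end{equation}
The event $Z_2\in E_2$ says that every component has a transition in $(0,2]$. Hence $\chi:=Q^21_{E_2}$ belongs to $\cH$. It is positive and continuous, by Lemma \ref{regime}(i) and (iii). If $U$ is finite at one point, then \eqref{harnack}, applied to each $Q^m\chi$, shows that the series converges locally uniformly.

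Suppose now that $U\equiv\infty$. For $0<\vp\le1$ put $U_\vp:=\sum_{m\ge0}e^{-\vp m}Q^m\chi\in\cH$. This function is finite, because $\inf_\alpha\omega=0$. It satisfies $U_\vp=\chi+e^{-\vp}QU_\vp$, so $U_\vp\ge\chi$ and $QU_\vp\le e^\vp U_\vp$. By \eqref{harnack},
$$U_\vp(z)\le\Big(\frac{\sup_{E_R}\chi}{\inf_{E_R}\chi}+C_Re^{R+3}\Big)U_\vp(z')\qquad(z,z'\in E_R).$$
Fix $z_0\in E_1$ and let $\vf_1:=\liminf_{N\to\infty}U_{1/N}/U_{1/N}(z_0)$. On each $E_R$ this function lies between positive constants. Fatou's lemma gives $Q\vf_1\le\vf_1$.

It remains to obtain continuity. Let $\tau$ be the first integer $m$ such that every component has a transition in $(0,m]$. Define $\tau'\ge\tau$ in the same way with $(1,m]$. Both are a.s.\ finite by (A1). Put
$$\vf_2(z):=\EE_z\big[e^{\int_0^\tau h}\vf_1(Z_\tau)\big]>0.$$
The sequence $e^{\int_0^mh}\vf_1(Z_m)$ is a nonnegative supermartingale, and $Q\vf_2$ is its expectation at $\tau'$. Optional stopping gives $Q\vf_2\le\vf_2\le\vf_1$.

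Write $\vf_2=\sum_m\chi_m$, where $\chi_m$ is the contribution of $\{\tau=m\}$. On this event $Z_m$ lies in $E_m$ and is determined by the path of $X$. So $\chi_m\in\cH$, and $\chi_m$ is continuous by Lemma \ref{regime}(iii). By \eqref{harnack},
$$\sum_m\sup_{E_R}Q\chi_m\le C_R\,Q^{R+3}\vf_2(z_0)\le C_R\,\vf_1(z_0)<\infty.$$
Therefore $\vf:=Q\vf_2$ is continuous and positive, and $Q\vf\le\vf$. Lemma \ref{recurrent} and continuity give $Q\vf=\vf$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) For $m=\lfloor T\rfloor\ge3$ and any exponents $\alpha$,
$$e^{-\|h\|}\,p_{m-2}\,Q^21_{E_1}(z)\le\psi_T(z)\le e^{\|h\|}\,\|Q^m\|\,\|1\|\,w(z).$$
The function $Q^21_{E_1}$ is locally bounded away from zero, $w$ is locally bounded, and $\inf_\alpha\omega=\rho$. This proves (i).

(ii) A solution of \eqref{eig} satisfies $\vf\ge c1_{E_1}$ for some $c>0$. So $e^{\gamma m}\vf\ge c\,p_m$ on $E_1$, and $\gamma\ge\rho$. For $\gamma>\rho$, part (i) shows that Lemma \ref{transient} applies.

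(iii) The inequality is Proposition \ref{lower}. Suppose that equality holds for a pair. Choose a freezing $\cS$ that contains this pair and is maximal subject to $\rho_\cS-\xi(\cS)=\rho$. By maximality and \eqref{mono}, the system frozen at $\cS$ has a gap. Hence $\inf_me^{-m\rho_\cS}p^\cS_m>0$, by Propositions \ref{radius} and \ref{spectral}, or trivially if no component remains.

Suppose that some $(l,i)\in\cS$ is regular, and put $\cS':=\cS\setminus\{(l,i)\}$. The strict part of Proposition \ref{lower}, applied to the system frozen at $\cS'$, gives
$$\rho_{\cS'}-\xi(\cS')>\rho_\cS-\xi(\cS)=\rho.$$
This contradicts \eqref{mono}. So $\cS$ contains no regular pair, which proves (iii) and the last assertion of (iv).

(iv) Under \eqref{gap}, Propositions \ref{radius} and \ref{spectral} give a solution $\vf=\Phi(0,\cdot)$. By \eqref{conv} we have $U\equiv\infty$, so Lemma \ref{recurrent} gives uniqueness. Write $T=m+s$ with $0\le s<1$. Then $\psi_T=Q^m\psi_s$ and $e^{-\|h\|}\le\psi_s\le e^{\|h\|}$. Thus \eqref{conv} gives \eqref{expansion} with $c(T)=e^{-\rho s}\pi(\psi_s)$.

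Suppose that $h$ does not depend on $t$. Uniqueness gives $\Phi(t+s,z)=\beta(s)\Phi(t,z)$, where $\beta$ is positive, continuous and multiplicative, and $\beta(1)=1$. Hence $\beta\equiv1$ and $Q_{0,s}\vf=e^{\rho s}\vf$. Since now $\psi_{m+s}=Q_{0,s}Q^m1$, we get $e^{-\rho(m+s)}\psi_{m+s}\to\pi(1)\vf$. So $c\equiv\pi(1)$.

(v) Combine Proposition \ref{critical} with Lemmata \ref{transient} and \ref{recurrent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If (a) holds, then by Theorem \ref{general}(iii) there is a gap for every $r$. Parts (iv) and (ii) of that theorem give (b) and the remaining assertions, with $\gamma=\rho$.

Conversely, let $(l,i)$ be a pair that is not regular. We omit the index $l$, and put $\xi:=\xi_i<\infty$ and $M:=M_i(\xi)<\infty$. By dominated convergence there is $A>0$ such that $(M+1)M_j(\xi-A)\le1$ for all $j\ne i$. Put $h_j:=-A1_{\{j\ne i\}}$.

Since $b$ is fixed, $h_\theta+\theta r/2$ is a bounded function that does not depend on $r$. We can therefore choose $r\ge0$ as in (A2) so that $h_\theta(t,x)=h_{x^l}+\text{const}$. The constant only shifts $\gamma$, and we discard it.

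The time-independent solutions of $\cL\Phi=\gamma\Phi$ that depend only on component $l$ are
\begin{equation}\label{onecomp}
\Phi(j,y)=\frac{e^{(\gamma-h_j)y}}{\bar F_j(y)}\Big[c_j-\sum_{j'\ne j}c_{j'}\int_0^ye^{(h_j-\gamma)s}f_{jj'}(s)\,ds\Big],
\end{equation}
with arbitrary constants $c_j=\Phi(j,0)$. This follows by solving the linear differential equation in $y$. Take $\gamma=-\xi$, $c_j=1$ for $j\ne i$, and any $c_i\in[M,M+1]$. For $j=i$ the bracket exceeds $c_i-M\ge0$. For $j\ne i$ it exceeds $1-(M+1)M_j(\xi-A)\ge0$.

Thus \eqref{erg} has non-proportional solutions for $\gamma=-\xi$, and in particular $\rho\le-\xi$. On the other hand $\rho\ge\rho_{l,i}-\xi=-\xi$. So uniqueness fails at $\gamma=\rho$. By Theorem \ref{general}(ii), no other $\gamma$ gives a unique solution, and (b) fails.
\end{proof}

\subsection{Optimal portfolio and verification theorem}

\begin{Theorem}\label{verif}
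Assume (A1)--(A3), and let $\bar u_t:=u^\star(t,X_{t-})$. For every admissible $u$ and all $z,v,T$,
\begin{equation}\label{value}
J^{u,T}_\theta(z,v)\le J^{\bar u,T}_\theta(z,v)=\ln v-\frac2\theta\ln\psi_T(z).
\end{equation}
Hence $\bar u$ is optimal in the long run, and the optimal value is $-2\rho/\theta$ for all $(z,v)$. If \eqref{gap} holds, in particular if all pairs are regular, then
$$J^{\bar u,T}_\theta(z,v)=\ln v-\frac2\theta\big(\rho T+\ln c(T)+\ln\Phi(0,z)\big)+O(e^{-\vp T}).$$
\end{Theorem}

\begin{proof}
Relation \eqref{value} is the verification theorem of \cite{DGR}. We include a proof under the present assumptions. It\^o's formula gives
$$(V^u_T)^{-\theta/2}=v^{-\theta/2}\exp\Big(\int_0^Tg_\theta(s,X_s,u_s)\,ds\Big)\mathcal E_T,$$
where $\mathcal E$ is the stochastic exponential of
$$-\frac\theta2\int_0^\cdot u_s^*\sigma(s,X_s)\,dW_s+\sum_j\int_0^\cdot\!\!\int_\RR\big((1+u_s^*\eta_j(\zeta))^{-\theta/2}-1\big)\big(N_j(ds,d\zeta)-ds\,\nu_j(d\zeta)\big).$$
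Enlarge the filtration at time $0$ by the whole path of $X$. By independence, $W$ and the $N_j$ remain a Brownian motion and Poisson random measures. The integrands are bounded and the $\nu_j$ are finite, so $\mathcal E$ is a positive square integrable martingale on $[0,T]$ in the enlarged filtration. Thus $\EE_z[\mathcal E_T\mid X]=1$. Since $g_\theta\ge h$,
$$\EE_z\big[(V^u_T)^{-\theta/2}\big]\ge v^{-\theta/2}\,\EE_z\big[e^{\int_0^Th}\mathcal E_T\big]=v^{-\theta/2}\psi_T(z).$$
Equality holds for the admissible strategy $\bar u$. This proves \eqref{value}, and the rest follows from Theorem \ref{general}.
\end{proof}

\subsection{Large deviations of the joint occupation times}
Let $L_T:=T^{-1}\int_0^T\delta_{X_s}\,ds$, viewed as a vector in $\RR^{\XX^d}$. For a time-independent $h\in\RR^{\XX^d}$, write $\rho(h)$ for the growth rate. The function $\rho(\cdot)$ need not be differentiable, as Section 4 shows. So the lower bound below does not follow from the G\"artner--Ellis theorem.

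\begin{Theorem}\label{ldp}
Assume (A1). Under each $P_z$, the family $L_T$ satisfies the large deviation principle with speed $T$ and rate function
$$I(\mu):=\sup_h\big(\langle h,\mu\rangle-\rho(h)\big).$$
\end{Theorem}

\begin{proof}
By Theorem \ref{general}(i), $T^{-1}\ln\EE_ze^{T\langle h,L_T\rangle}$ has the finite limit $\rho(h)$ for every $h$. This implies the upper bound for closed sets with rate $I$ \cite[Theorem 2.3.6(a)]{DZ}.

For open convex sets $O$ define
$$p_m(O):=\inf_{z\in E_1}P_z(L_m\in O,\ Z_m\in E_1),\qquad S(O):=\sup_m\frac1m\ln p_m(O)\le0.$$
The function $I_0(\mu):=-\inf_{O\ni\mu}S(O)$ is lower semicontinuous. Concatenating $m'$ blocks of length $m$ and $m$ blocks of length $m'$ gives
$$p_{2mm'}\big(\tfrac12O+\tfrac12O'\big)\ge p_m(O)^{m'}p_{m'}(O')^m.$$
So $I_0$ is midpoint convex, and hence convex.

Let $B(\mu,\vp)$ denote an open ball. From $z$ the process reaches $E_1$ at time $2$ with positive probability. Follow this by $\lfloor(T-2)/m\rfloor$ blocks of length $m$, each ending in $E_1$ and having occupation measure in $B(\mu,\vp)$. For large $T$ we then have $L_T\in B(\mu,2\vp)$. Taking the supremum over $m$, we obtain
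$$\liminf_{T\to\infty}\frac1T\ln P_z\big(L_T\in B(\mu,2\vp)\big)\ge S(B(\mu,\vp))\ge-I_0(\mu).$$

It remains to prove that $I_0\le I$. Let $\bar P$ be the law of the process started uniformly on $E_1$. By Lemma \ref{regime}(i) at time $2$, for all large $m$,
\begin{equation}\label{block}
\bar P\big(L_m\in B(\mu,\vp),\ Z_m\in E_1\big)\le C\,p_{m+2}(B(\mu,2\vp))\le Ce^{mS(B(\mu,2\vp))}.
\end{equation}
Fix $h$ and a real number $A>I_0^*(h):=\sup_\mu(\langle h,\mu\rangle-I_0(\mu))$. For each probability vector $\mu$ there is $\vp>0$ such that
$$\sup_{B(\mu,\vp)}\langle h,\cdot\rangle+S(B(\mu,2\vp))<A.$$
Finitely many of these balls $B(\mu,\vp)$ cover the simplex. By \eqref{block}, for large $m$,
$$p_m\le\bar\EE\big[e^{m\langle h,L_m\rangle};\,Z_m\in E_1\big]\le C'e^{mA}.$$
Thus $\rho\le I_0^*$, and in particular $I_0$ is not identically infinite. The Fenchel--Moreau theorem gives $I_0=I_0^{**}\le I$.
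\end{proof}

\section{Examples}

In this section the coefficients do not depend on time.

\subsection{Gamma holding times}
The numerical example of \cite{DGR} uses the holding density $ye^{-y}$. Its moment generating function is $(1-\alpha)^{-2}$ for $\alpha<1$, so it is regular. Theorem \ref{verif} shows that the optimal value is an affine function of the maturity, up to an exponentially small error. This is consistent with the linear dependence seen numerically in \cite{DGR}. It holds for every $\theta$ and for any number of such components.

\subsection{Heavy tails}
Suppose that all $\xi^l_i$ vanish, as they do for lognormal holding times. Freezing every component in \eqref{mono} gives $\rho\ge\max_xh(x)$, and the reverse inequality is trivial. Hence $\rho(h)=\max_xh(x)$. The optimal long run value is that of the worst regime, for every $\theta>0$.

Suppose instead that $\xi^1_i=0$ for all $i$, and that the other components are reversible Markov chains with joint generator $\Gamma$. By the Feynman--Kac formula, $\rho_{1,i}$ is the largest eigenvalue of $\Gamma_i:=\Gamma+\operatorname{diag}h(i,\cdot)$. We claim that
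$$\rho=\max_i\rho_{1,i}.$$
The lower bound is Theorem \ref{general}(iii). For the upper bound, condition on the path of $X^1$. The conditional expectation is obtained by applying a product of matrices $e^{s\Gamma_i}$, of total duration $T$, to the constant vector. All the $\Gamma_i$ are self-adjoint for the same inner product, so this product has norm at most $\exp(T\max_i\rho_{1,i})$.

\subsection{A critical risk aversion}
Let $d=1$, $k=2$, $b=0$, $\eta_j=0$, $r(1)=0$ and $r(2)=2$. Then $h=(0,-\theta)$. Let state $2$ have a unit exponential holding time, and let state $1$ have the inverse Gaussian law with
$$M_1(\alpha)=\exp\big(2-2\sqrt{1-\alpha}\,\big),\qquad\alpha\le\xi_1=1.$$
Averaging a solution of \eqref{erg} over a period gives a time-independent one. So \eqref{onecomp} shows that a solution exists exactly when $M_1(-\gamma)M_2(-\theta-\gamma)\le1$, that is, when
$$\gamma\ge-1\qquad\text{and}\qquad\exp\big(2-2\sqrt{1+\gamma}\,\big)\le1+\theta+\gamma.$$
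The largest threshold in \eqref{gap} is $-1$. For $\theta<e^2$ we get $\rho>-1$, so there is a gap and the solution at $\rho$ is unique. For $\theta>e^2$ we get $\rho=-1$, and the optimal long run value is $2/\theta$. Every ratio $c_1/c_2\in[e^2,\theta]$ then gives a solution. Thus exponential moments alone do not ensure uniqueness.

\section{Conclusion}
Under (A1)--(A3), the long run problem posed in \cite{DGR} has a value and an optimal portfolio for all holding time tails. The portfolio does not depend on the transition rates. The ergodic HJB equation is uniquely solvable for every interest rate exactly when all holding times are regular. One case is not settled here: we do not know whether the equation always has a classical solution at $\gamma=\rho$ when both the gap condition and (A4) fail. Dependent components are not covered. Neither are price jumps at the times of regime changes, considered for Markov regimes in \cite{ADL}, which make the reduced equation nonlinear.

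\appendix
\section{Proof of Lemmata}

\begin{proof}[Proof of Lemma \ref{regime}]
By independence it suffices to prove the corresponding statements about the law of one component. Start it from $(i,y)$ and omit the index $l$. The expected number of entrances into $j$ has the density
$$q_j(s)=\EE\big[1_{\{X_s\ne j\}}\la_{X_sj}(Y_s)\big]$$
at time $s$. It is bounded when $s$ and $y$ are bounded. Counting only the first or the second transition gives, for $j\ne i$,
$$q_j(s)\ge f_{ij}(y+s),\qquad q_i(s)\ge\int_0^sf_{ij}(y+s')f_{ji}(s-s')\,ds'.$$
Both bounds are continuous and positive for $s>0$ and $y\ge0$. Hence every $q_j$ is bounded away from zero when $y$ is bounded and $s$ lies in a compact subset of $(0,\infty)$.

Decomposing at the last transition before $t$, we have
$$P(X_t=j,\ Y_t\in dy')=q_j(t-y')\bar F_j(y')\,dy'\qquad(0\le y'<t).$$
This proves (i) and (ii).

The density \eqref{first} is continuous in $y$ as an element of $L^1(0,\infty)$. Given the first transition, the law of the path of $X$ does not depend on $y$. So this law is continuous in $y$ in total variation, which proves (iii).

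For (iv), the law of $X_{t+\cdot}$ is obtained, through a fixed kernel, from the joint law of the current state $i'$, the next state $j$ and the remaining holding time $s$. This joint law has the density
$$k_t(i',j,s)=1_{\{i'=i\}}\frac{f_{ij}(y+t+s)}{\bar F_i(y)}+\int_0^tq_{i'}(t-y')f_{i'j}(y'+s)\,dy'.$$
For initial ages below $R$, (A4) and the upper bound on $q$ give
$$k_1(i',j,s)\le C\int_s^{s+R+2}f_{i'j}(s')\,ds'.$$
For $t=R+3$, keep only $y'\le R+2$ in the integral. For any initial state with age below $R$, the lower bound on $q$ gives
$$k_{R+3}(i',j,s)\ge c\int_s^{s+R+2}f_{i'j}(s')\,ds'.$$
Comparing these bounds and taking the product over the components proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{finite}]
Let $z\in E_R$ and $T-R\le t\le T$. Up to time $T$ the process stays in $E_{2R}$, where $\vf$ is bounded and the total transition rate is at most some $\bar\la$. Expand $\psi(t,z)=Q_{t,T}\vf(z)$ according to the number $N$ of transitions in $(t,T]$. The $N$-th term is a finite sum of integrals, over $\{t<t_1<\dots<t_N<T\}$, of functions that are jointly continuous in $(t,y,t_1,\dots,t_N)$. It is therefore continuous, and it is bounded by $C(\bar\la R)^N/N!$. Hence $\psi$ is continuous.

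Fix $(t,z)$, and put $z_s:=(x,y+s\mathbf 1)$ and
\begin{align*}
\kappa(s)&:=h(t+s,x)-\sum_l\sum_{j\ne x^l}\la^l_{x^lj}(y^l+s),\\
\beta(s)&:=\sum_l\sum_{j\ne x^l}\la^l_{x^lj}(y^l+s)\,\psi(t+s,z_s^{l,j}).
\end{align*}
Conditioning on the first transition gives, for $0\le s\le T-t$,
$$\psi(t,z)=e^{\int_0^s\kappa}\,\psi(t+s,z_s)+\int_0^se^{\int_0^{s'}\kappa}\,\beta(s')\,ds'.$$
The functions $\kappa$ and $\beta$ are continuous. So $s\mapsto\psi(t+s,z_s)$ is continuously differentiable, with derivative $-\kappa(s)\psi(t+s,z_s)-\beta(s)$. This is the equation $\cL\psi=0$, and it shows that $D_{t,y}\psi$ is continuous.

Conversely, let $\psi$ be a solution as in the statement. By the chain rule between transitions and the equation, the process $e^{\int_t^sh}\psi(s,Z_s)-\psi(t,z)$ is the compensated sum of its jumps. The jumps and their intensities are bounded on $[t,T]$, because $Z$ stays in $E_{2R}$. So this process is a martingale. Taking expectations at $s=T$ gives $\psi(t,z)=Q_{t,T}\vf(z)$.
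\end{proof}

\begin{thebibliography}{99}

\bibitem{ADL} G. Andruszkiewicz, M. H. A. Davis and S. Lleo, Risk-sensitive investment in a finite-factor model, arXiv:1407.5278.

\bibitem{BS} A. Bhabak and S. Saha, Zero and non-zero sum risk-sensitive semi-Markov games, arXiv:2106.04889.

\bibitem{BP} T. R. Bielecki and S. R. Pliska, Risk-sensitive dynamic asset management, \emph{Appl. Math. Optim.} 39 (1999), 337--360.

\bibitem{CCC} S. Ch\'avez-Rodr\'iguez, R. Cavazos-Cadena and H. Cruz-Su\'arez, Controlled semi-Markov chains with risk-sensitive average cost criterion, \emph{J. Optim. Theory Appl.} 170 (2016), 670--686.

\bibitem{DGR} M. K. Das, A. Goswami and N. Rana, Risk sensitive portfolio optimization in a jump diffusion model with regimes, \emph{SIAM J. Control Optim.} 56 (2018), 1550--1576; arXiv:1603.09149.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

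\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{FS} W. H. Fleming and S. J. Sheu, Risk-sensitive control and an optimal investment model, \emph{Math. Finance} 10 (2000), 197--213.

\bibitem{FGM} C. Fonte Sanchez, P. Gabriel and S. Mischler, On the Krein-Rutman theorem and beyond, arXiv:2305.06652.

\bibitem{GGK} M. K. Ghosh, A. Goswami and S. K. Kumar, Portfolio optimization in a semi-Markov modulated market, \emph{Appl. Math. Optim.} 60 (2009), 275--296.

\bibitem{Gi} G. Giacomin, \emph{Random Polymer Models}, Imperial College Press, 2007.

\bibitem{JJW} C. Jia, D.-Q. Jiang and B. Wu, Large deviations for the empirical measure and empirical flow of Markov renewal processes with a countable state space, arXiv:2210.14454.

\bibitem{KM} I. Kontoyiannis and S. P. Meyn, Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes, \emph{Electron. J. Probab.} 10 (2005), 61--123.

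\bibitem{MZ} M. Mariani and L. Zambotti, Large deviations for the empirical measure of heavy tailed Markov renewal processes, arXiv:1203.5930.

\bibitem{Nu} E. Nummelin, \emph{General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, 1984.

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press, 1978.

\bibitem{Sch} H. H. Schaefer, \emph{Banach Lattices and Positive Operators}, Springer, 1974.

\end{thebibliography}

\end{document}
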